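# Minimax Estimation of the Mean and Variance of a Random Shear Modulus from Noisy Displacement Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the mean and variance of a random shear modulus can be recovered from the displacements of $N$ independent specimens, each observed in Gaussian white noise of known level $\sigma\le1$. The modulus takes values in $[\underline\mu,\overline\mu]$ and has an arbitrary law on a Hölder ball of non-integer order $s>1$. The pressure is not observed, and the error is measured in $L^2$ on an interior cube in dimension $d=2,3$. The upper bounds require loads that produce nondegenerate strains, and we exhibit four body forces that do so for any prescribed contrast. If $\sigma$ is at most a certain negative power of $\log N$, the minimax error is of order $N^{-1/2}+(\sigma^2/N)^{s/(2s+d+2)}$. At a fixed noise level, averaging bounded reconstructions of the individual specimens leaves a worst-case error that does not vanish. The minimax error nevertheless tends to zero, between two rates of the form $N^{-c/\log\log N}$. The supremum of the attainable constants $c$ over all loads is exactly $\log\big[(\sqrt{\overline\mu}+\sqrt{\underline\mu})/(\sqrt{\overline\mu}-\sqrt{\underline\mu})\big]$. The other Lamé coefficient is random and constant in space, and all bounds are uniform in the incompressible limit.

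**Keywords:** Stochastic inverse problems, mixed variational problems, nearly incompressible elasticity, minimax rates, bias correction, Chebyshev approximation.

**Mathematics Subject Classification:** 35R30, 62G05, 62C20, 65J22, 74G75.

## 1. Introduction

Elasticity imaging infers the stiffness of tissue from its internal displacement. Stiffness differs between patients, so deciding whether an image is abnormal requires its mean and variance across a population. Gong, Khan, Sama and Zălinescu [13] posed this task as the identification of a random coefficient in a mixed variational problem, and treated it by a convex energy method. Their computations take the data as a known function of finitely many random variables with a known density. They close by observing that real data consist of noisy samples, and that estimating this density is a serious obstacle.

This work addresses the underlying question: how well do $N$ noisy samples determine the mean and variance of the coefficient? The two obvious procedures both fail. Averaging the data and then inverting gives the wrong answer, because the inverse map is nonlinear. Inverting each sample and then averaging leaves a bias, caused by noise and regularization, that does not decrease with $N$. We show that this bias can be removed without estimating any density, and we determine the cost of removing it.

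### 1.1. Literature review

Variational identification of random coefficients was developed by Borggaard and van Wyk [5], Jadamba et al. [14] and Dambrine et al. [10], who also study convergence rates under regularization. Akyildiz et al. [1] and Vadeboncoeur et al. [24] consider noisy data from a population of physical systems. They propose algorithms that fit a parametrized law for the coefficient. Cârstea [9] studies what exact laws and expectations of the data determine. For a single deterministic coefficient, statistical convergence rates were obtained by Nickl et al. [17] and Wang [25], among others. The ellipticity condition that we impose on the strains is due to Ammari, Waters and Zhang [3]; see also [2] for closed range results.

Several statistical ideas are used below. Adding imaginary noise to cancel Gaussian measurement error goes back to Stefanski [22]; see also Novick and Stefanski [18]. Lower bounds by moment matching come from Lepski et al. [16], Cai and Low [7], and Wu and Yang [26]. Related bias corrections are studied for panel data in [4] and for smooth functionals of a Gaussian shift in [15]. Cai and Yuan [8] found the optimal rates for the mean of directly observed random curves, which is a linear problem.

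### 1.2. Main contributions

Our results are the following.

(i) For an abstract problem whose equation for the coefficient has a bounded left inverse, we construct an estimator of the first two moments of the coefficient (Theorem 4.1). The law of the coefficient is arbitrary on a compact set and may have infinitely many degrees of freedom.

(ii) For elasticity with $C^s$ moduli, white noise and nondegenerate strains, we prove that the minimax error is of order
$$N^{-1/2}+(\sigma^2/N)^{s/(2s+d+2)}$$
once $\sigma$ is below a negative power of $\log N$ (Theorem 5.5). The first term is present even without noise. For the mean, the second is present even if all specimens are identical. The same rate holds up to a factor $N^\eta$ when $\sigma^2\log N$ is small enough, while no power of $N$ is attainable when $\sigma^2\log N\to\infty$.

(iii) We give four loads whose strains are nondegenerate for all moduli in the class (Theorem 5.4). With them we identify the best constant in the rate at fixed noise. It depends only on the contrast $\overline\mu/\underline\mu$.

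(iv) We prove that any average of bounded pathwise reconstructions has worst-case error at least $c\,\sigma^{2s/(d+2)}$, however large $N$ is (Proposition 6.4).

### 1.3. Comparison with recent work on stochastic inverse problems

To our knowledge, these are the first minimax rates for population moments of a function-valued coefficient in a nonlinear elliptic inverse problem. We need neither the finite-dimensional noise used for the computations in [5, 13, 14] nor the parametrized laws of [1, 24]. Unlike the functional of [13], our estimator involves neither the pressure nor the Lamé coefficient $\lambda$.

The classical bias corrections do not suffice here, because the problem is ill-posed. At the spatial resolution required for the optimal rate, the noise in the strain of one specimen can be as large as a power of $N$. A nonlinear correction raises this quantity to high powers.

The new step is to make the resolution a complex variable and to truncate the reconstruction as a power series in that variable. The bias is then estimated on a large circle and the variance on a small one, so that the noise amplification enters only once. The truncation is related to the hyperbolic truncations in [19, 20].

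## 2. Mixed variational problems with noisy random data

The abstract problem of [13] reads
$$a(\ell,u,v)+b(v,p)=\langle f,v\rangle,\qquad b(u,\pi)-c(p,\pi)=\langle g,\pi\rangle$$
for all test elements $v,\pi$, where $a$ is trilinear and $b,c$ are bilinear. If $w$ denotes the observed part of the state, the first equation takes the form
$$T(w)\ell=F(w),\tag{2.1}$$
with $T$ linear and $F$ affine. This is immediate when $w=(u,p)$. When only $u$ is observed, it follows by restricting to those $v$ with $b(v,\cdot)=0$.

We work directly with (2.1). Let $B,X,Z$ be real separable Banach spaces, let $T:X\to\mathcal L(B,Z)$ be bounded and linear, and let $F:X\to Z$ be continuous and affine. Our assumptions are as follows.

**(H1)** The set $\mathcal M\subset B\times X$ is compact. For each $(\ell,w)\in\mathcal M$, equation (2.1) holds and $T(w)$ has a bounded left inverse.

**(H2)** There is a continuous seminorm $|\cdot|_0$ on $X$ such that
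$$\|F(w+e)-T(w+e)\ell\|_Z\le C|e|_0\qquad\text{for }(\ell,w)\in\mathcal M,\ e\in X.$$

**(H3)** For each specimen $i=1,\dots,N$ and each resolution level $j\ge0$, we observe
$$y_{ij}=w_{ij}+\sigma\zeta_{ij}\in X.$$
The triples $(\ell_i,w_i,(w_{ij})_j)$ are independent and identically distributed, with $(\ell_i,w_i)\in\mathcal M$. Independently of them, the sequences $\zeta_i=(\zeta_{ij})_j$ are independent copies of a centered Gaussian sequence with known law. For some $s,\alpha>0$ and all $r\ge1$,
$$\|w_{ij}-w_i\|_X\le C2^{-sj},\qquad \big(\mathbb E\|\zeta_{ij}\|_X^r\big)^{1/r}\le C2^{\alpha j}\sqrt{j+r},\qquad \mathbb E|\zeta_{ij}|_0^2\le C2^{2\alpha j}.\tag{2.2}$$

We wish to estimate $\mathbb E\Psi(\ell)$, where $\Psi$ maps $B$ into a separable Hilbert space $H$. We assume that $\Psi$ is bounded and linear, or that $\Psi(\ell)=\widetilde\Psi(\ell,\ell)$ with $\widetilde\Psi$ bounded and bilinear. Throughout, $N\ge3$, $0<\sigma\le1$, and
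$$\beta=\frac{s}{2(s+\alpha)},\qquad r_*=N^{-1/2}+\Big(\frac{\sigma^2}{N}\Big)^{\beta},\qquad \tau=\sigma^2\log N.\tag{2.3}$$

Positive constants $c,C$ never depend on $N$, $\sigma$ or the unknown law. We write $x\asymp y$ when $cx\le y\le Cx$. Complexifications carry the norm $\|x+\mathrm iy\|=\sup_t\|x\cos t-y\sin t\|$, for which real operators keep their norms. The seminorm $|\cdot|_0$ is extended in the same way. Multilinear maps are extended complex multilinearly, without conjugation.

## 3. Analytic properties of the inverse map

We first show that the map $w\mapsto\ell$ is a geometrically convergent sum of polynomials.

**Definition 3.1.** Let $0<q<1$. An *expansion of ratio $q$* is a sequence of continuous polynomials $\phi_i:X_{\mathbb C}\to B_{\mathbb C}$, $i\ge0$, with $\deg\phi_i\le i$, such that for some $C,\delta>0$,
$$\sum_{i\ge0}\phi_i(w)=\ell,\qquad \|\phi_i(w+e)\|\le Cq^i$$
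for all $(\ell,w)\in\mathcal M$ and all $e\in X_{\mathbb C}$ with $\|e\|\le\delta$. We write $\Phi=\sum_i\phi_i$.

**Theorem 3.2.** *Under* (H1) *and* (H2), *there is an expansion of some ratio $q<1$ such that*
$$\|\Phi(w+e)-\ell\|\le C|e|_0\qquad\text{for }(\ell,w)\in\mathcal M,\ \|e\|\le\delta.\tag{3.1}$$

**Proof.** Let $\mathcal W$ be the projection of $\mathcal M$ onto $X$. By (H1), there are finitely many $S_\nu\in\mathcal L(Z,B)$ such that the open sets $\{w:\|I-S_\nu T(w)\|<1/8\}$ cover $\mathcal W$. Take a continuous partition of unity $(\pi_\nu)$ on $\mathcal W$ subordinate to this cover.

By the Stone–Weierstrass theorem, each $\pi_\nu$ is a uniform limit on $\mathcal W$ of polynomials in continuous linear functionals. Substituting sufficiently good approximants in $\sum\pi_\nu S_\nu$ gives a polynomial $S:X\to\mathcal L(Z,B)$ for which
$$M(v):=I-S(v)T(v)$$
has norm at most $1/4$ on $\mathcal W$. Polynomials are Lipschitz on bounded sets. Hence $\|M(v)\|\le1/2$ on a complex $\delta$-neighborhood of $\mathcal W$.

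Let $\kappa=1+\deg S$. Put $\phi_{\kappa(i+1)}(v)=M(v)^iS(v)F(v)$ for $i\ge0$, and let all other $\phi_i$ vanish. The bounds in Definition 3.1 hold with $q=2^{-1/\kappa}$. Summing the Neumann series gives
$$\Phi(v)-\ell=(I-M(v))^{-1}S(v)\big(F(v)-T(v)\ell\big).$$
Thus $\Phi(w)=\ell$, and (3.1) follows from (H2). □

**Lemma 3.3.** *Suppose that an expansion of ratio $q_0$ is given, and let $q_0<q<1$. There are polynomials $\Theta_k:X_{\mathbb C}\to H_{\mathbb C}$ of degree at most $k$ with the following properties, uniformly in $k\ge0$ and $(\ell,w)\in\mathcal M$. First,*
$$\|\Theta_k(w)-\Psi(\ell)\|\le Cq^k.\tag{3.2}$$
*Second, let $\Omega_j(e)$ be the sum of the homogeneous parts of degree at least $j$ of $e\mapsto\Theta_k(w+e)$. Then, for all $e\in X_{\mathbb C}$,*
$$\|\Omega_j(e)\|\le C\|e\|^j\max\{1,2\|e\|/\delta\}^k,\qquad j=0,1,2.\tag{3.3}$$
*Finally, if* (3.1) *holds, then*
$$\|\Theta_k'(w)e\|\le C\big(|e|_0+q^k\|e\|\big).\tag{3.4}$$

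**Proof.** Set $\Theta_k=\sum_{i\le k}\Psi(\phi_i)$ in the linear case and $\Theta_k=\sum_{i+j\le k}\widetilde\Psi(\phi_i,\phi_j)$ in the quadratic case. On the ball of radius $\delta$ about $w$, we have $\|\Theta_k\|\le C$ and $\|\Theta_k-\Psi\circ\Phi\|\le Cq^k$. This gives (3.2).

By Cauchy's inequalities on complex lines, the homogeneous part of degree $i$ has norm at most $C(\|e\|/\delta)^i=C2^{-i}(2\|e\|/\delta)^i$. Summing over $j\le i\le k$ gives (3.3).

The same inequalities bound the derivative of $\Theta_k-\Psi\circ\Phi$ at $w$ by $Cq^k$. Since (3.1) implies $\|(\Psi\circ\Phi)'(w)e\|\le C|e|_0$, we obtain (3.4). □

## 4. A multilevel estimator of the moments

Fix integers $J,L,k\ge0$. For a sequence $x=(x_j)_{j\ge0}$ in $X_{\mathbb C}$ and $z\in\mathbb C$, define
$$R_zx=x_J+\sum_{j=1}^Lz^j\,(x_{J+j}-x_{J+j-1}).$$
Thus $R_0x=x_J$ is the coarse level and $R_1x=x_{J+L}$ is the fine level. For a polynomial $g(z)=\sum g_nz^n$, write $[g]_L=\sum_{n\le L}g_n$. For fixed radii $r_-<1<r_+$, Cauchy's inequalities give
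$$\|g(1)-[g]_L\|\le Cr_+^{-L}\max_{|z|=r_+}\|g(z)\|,\tag{4.1a}$$
$$\|[g]_L\|\le Cr_-^{-L}\int_0^{2\pi}\|g(r_-\mathrm e^{\mathrm it})\|\,dt.\tag{4.1b}$$

Let $\zeta_i'$ be simulated copies of $\zeta_i$, independent of each other and of the data. With $y_i=(y_{ij})_j$, our estimator is
$$\widehat\Psi=\frac1N\sum_{i=1}^N\operatorname{Re}\Big[\Theta_k\big(R_z(y_i+\mathrm i\sigma\zeta_i')\big)\Big]_L.\tag{4.2}$$
By its *error* we mean $\mathbb E\|\widehat\Psi-\mathbb E\Psi(\ell)\|_H$. The randomization can be removed by taking the conditional expectation given the data, which does not increase the error.

**Theorem 4.1.** *Assume* (H1)–(H3).

(a) *Take any expansion of ratio $q_0<q<1$ and any $0<\vartheta<s$. There are $J$ and $C_\vartheta$ such that, for all $k$ and $L$, the error of* (4.2) *is at most*
$$C_\vartheta\Big(q^k+2^{-(s-\vartheta)L}+N^{-1/2}\,2^{(\alpha+\vartheta)L}\max\{1,C_\vartheta\sigma^2k\}^{k/2}\Big).\tag{4.3}$$

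(b) *If $\sigma^{2\beta}(\log N)^3\le1$, there is an estimator with error at most $Cr_*$.*

**Proof.** Consider one specimen and drop the index $i$. Put
$$\xi=\zeta+\mathrm i\zeta',\qquad e_z=R_z\big((w_j)_j\big)-w,\qquad U=\big[\Theta_k(w+e_z+\sigma R_z\xi)\big]_L.$$
The law of $\xi$ is invariant under multiplication by $\mathrm e^{\mathrm it}$. Therefore every homogeneous polynomial of positive degree in $\xi_J,\dots,\xi_{J+L}$ has expectation zero, and
$$\mathbb E_\xi U=[\Theta_k(w+e_z)]_L.\tag{4.4}$$
The summands of (4.2) are independent and identically distributed in a Hilbert space. Hence the error is at most
$$C\,\mathbb E\|\mathbb E_\xi U-\Psi(\ell)\|+CN^{-1/2}\big(\mathbb E\|U\|^2\big)^{1/2}.\tag{4.5}$$
We also note that, whenever $\|e_z\|\le\delta/4$,
$$\max\{1,2\|e_z+\sigma R_z\xi\|/\delta\}\le\max\{1,4\sigma\|R_z\xi\|/\delta\}.\tag{4.6}$$

(a) For $|z|\le2^{s-\vartheta}$, the first bound in (2.2) gives $\|e_z\|\le C_\vartheta2^{-sJ}$. Fix $J$ so that this is at most $\delta/4$. By (3.3), the polynomial $g(z)=\Theta_k(w+e_z)$ is bounded by $C$ on this disc. By (3.2) and (3.3) with $j=1$,
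$$\|g(1)-\Psi(\ell)\|\le C(q^k+2^{-sL}).$$
Now (4.1a) and (4.4) bound the first term of (4.5) by $C_\vartheta(q^k+2^{-(s-\vartheta)L})$.

On the circle $|z|=2^{-\alpha-\vartheta}$, Minkowski's inequality and (2.2) give
$$\big(\mathbb E\|R_z\xi\|^r\big)^{1/r}\le C2^{\alpha J}\sum_{j\ge0}2^{-\vartheta j}\sqrt{J+j+r}\le C_\vartheta\sqrt r.$$
Taking $r=2k$ and using (3.3) with $j=0$ together with (4.6), we obtain
$$\mathbb E\|\Theta_k(w+e_z+\sigma R_z\xi)\|^2\le C\max\{1,C_\vartheta\sigma^2k\}^k.$$
This bound is trivial for $k=0$. By (4.1b), it yields the last term of (4.3).

(b) Use the expansion of Theorem 3.2. Write $\gamma=\sigma^{2\beta}$ and $l=\log N$, so that $\gamma l^3\le1$ and $r_*=N^{-1/2}+\gamma N^{-\beta}$.

We may assume that $N$ is large, since otherwise the estimator $0$ suffices. We may also assume that $\gamma\ge N^{-1/2}$. Indeed, this can be arranged by adding simulated noise to the data, which changes $r_*$ by at most a factor of two.

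Choose $J,L,k$ with
$$2^{-(s+\alpha)J}\asymp\sigma,\qquad 2^{(s+\alpha)L}\asymp N^{1/2},\qquad q^k\asymp N^{-1/2}.$$
All three integers are at most $Cl$, and
$$2^{-sJ}\asymp\sigma2^{\alpha J}\asymp\gamma,\qquad 2^{-sL}\asymp N^{-1/2}2^{\alpha L}\asymp N^{-\beta}.\tag{4.7}$$
The expression $e_z+\sigma R_z\xi$ has degree at most $L$ in $z$. The truncation therefore removes nothing from the linear term, and
$$U=\Theta_k(w)+\Theta_k'(w)(e_1+\sigma\xi_{J+L})+\big[\Omega_2(e_z+\sigma R_z\xi)\big]_L.\tag{4.8}$$

We first estimate the bias. For $|z|\le2^s$ we have $\|e_z\|\le C\gamma l\le\delta/4$, while $\|e_1\|\le C\gamma N^{-\beta}$. By (3.3) and (4.1a),
$$\|[\Omega_2(e_z)]_L\|\le C\|e_1\|^2+C(\gamma l)^22^{-sL}\le C\gamma N^{-\beta}.$$
Taking $\mathbb E_\xi$ in (4.8), we conclude that $\|\mathbb E_\xi U-\Psi(\ell)\|\le Cr_*$.

We next estimate the second moment. For $|z|=2^{-\alpha}$ and $1\le r\le4k+8$,
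$$\big(\mathbb E\|\sigma R_z\xi\|^r\big)^{1/r}\le C\gamma l^{3/2}\le\delta/4.$$
The Cauchy–Schwarz inequality, (3.3) and (4.6) then give
$$\big(\mathbb E\|\Omega_2(e_z+\sigma R_z\xi)\|^2\big)^{1/2}\le C\gamma^2l^3\le C\gamma.$$
By (4.1b), the last term of (4.8) has root mean square at most $C\gamma2^{\alpha L}$. By (3.4) and (2.2), the other two terms have root mean square at most
$$C+C\sigma2^{\alpha(J+L)}(1+q^k\sqrt l)\le C(1+\gamma2^{\alpha L}).$$
Substitution in (4.5), together with (4.7), completes the proof. □

**Corollary 4.2.** *Assume* (H1)–(H3) *and let $0<\eta<1$.*

(a) *There is $c_\eta>0$ such that, for $\tau\le c_\eta$, some estimator has error at most $C_\eta N^\eta r_*$.*

(b) *Given an expansion of ratio $q_0<q<1$, for all $N$ and $\sigma$ some estimator has error at most*
$$C_\eta\Big(N^{-c_\eta}+N^{-(1-\eta)\log(1/q)/\log(3+C\tau)}\Big).$$

**Proof.** (a) By Theorem 4.1(b), we may assume that $\sigma^{2\beta}\ge(\log N)^{-3}$. Use (4.3) with $L$ and $k$ as in the proof of that part, and with $\vartheta$ small. If $\tau$ is small enough, the maximum in (4.3) equals one. The error is then at most $C_\eta(N^{-1/2}+N^{-\beta+\eta/2})\le C_\eta N^\eta r_*$.

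(b) Take $\vartheta=s/2$ and
$$k=\Big\lfloor\frac{(1-\eta)\log N}{\log(3+C_\vartheta\tau)}\Big\rfloor.$$
Since $k\le\log N$, we have $\max\{1,C_\vartheta\sigma^2k\}^{k/2}\le N^{(1-\eta)/2}$. It remains to choose $L$ with $2^{(\alpha+\vartheta)L}\asymp N^{\eta/4}$ in (4.3). □

## 5. Stochastic elasticity imaging

### 5.1. The model

Let $d\in\{2,3\}$. The body $G\subset\mathbb R^d$ is a bounded Lipschitz domain containing the closure of the imaging window $D=(0,1)^d$. It is clamped on a nonempty relatively open set $\Gamma_1\subset\partial G$. Put
$$V=\{v\in H^1(G)^d:v=0\text{ on }\Gamma_1\},\qquad Q=\operatorname{div}V.$$
The space $Q$ is either $L^2(G)$ or its subspace of functions with mean zero. With $\epsilon(u)=\frac12(\nabla u+\nabla u^\top)$, the state $(u,p)\in V\times Q$ under a load $f\in V^*$ satisfies
$$\int_G2\mu\,\epsilon(u):\epsilon(v)+\int_Gp\operatorname{div}v=\langle f,v\rangle\quad\text{for all }v\in V,\qquad \operatorname{div}u-\lambda^{-1}p=g.\tag{5.1}$$
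Here $g=0$, except in auxiliary problems.

Fix a non-integer $s>1$ and numbers $0<\underline\mu<\overline\mu<M_0$ and $\Lambda_0\ge1$. Let $K$ consist of the restrictions to $G$ of functions $\mu$ with
$$\underline\mu\le\mu\le\overline\mu,\qquad \|\mu\|_{C^s(\mathbb R^d)}\le M_0.$$
For a given $\Lambda\in[\Lambda_0,\infty]$, the pair $(\mu,\lambda)$ has an arbitrary unknown law on $K\times[\Lambda\underline\mu,\Lambda\overline\mu]$. Thus $\lambda$ is random and constant in space, and $\Lambda=\infty$ is the incompressible case. All constants below are independent of $\Lambda$.

An *experiment* is a known finite family $f_1,\dots,f_m\in V^*$ of loads that are given by smooth functions near $\overline D$. Let $u(\mu,\lambda)$ denote the $m$-tuple of resulting displacements. We observe
$$Y_i=u(\mu_i,\lambda_i)+\sigma W_i,\qquad i=1,\dots,N.\tag{5.2}$$
The pairs $(\mu_i,\lambda_i)$ are independent copies of $(\mu,\lambda)$. The $W_i$ are standard Gaussian white noises on $L^2(G)^{md}$, independent of each other and of these pairs.

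Let $\mathcal R(N,\sigma)$ denote either of the minimax errors
$$\inf_{\widehat m}\sup_{\text{laws}}\mathbb E\|\widehat m-\mathbb E\mu\|_{L^2(D)},\qquad \inf_{\widehat v}\sup_{\text{laws}}\mathbb E\|\widehat v-\operatorname{Var}\mu\|_{L^2(D)},$$
where the variance is taken pointwise. Every statement about $\mathcal R$ applies to both. From now on $\alpha=1+d/2$, so that $\beta=s/(2s+d+2)$.

We record the standard estimates for (5.1) in the form that we need.

**Lemma 5.1.** *Let $\mu\in K$, $\lambda\in[\underline\mu,\infty]$, $f\in V^*$ and $g\in Q$, and let $G''\Subset G'\subset G$ be open. Problem* (5.1) *has a unique solution, and the following estimates hold uniformly in $\mu$ and $\lambda$.*

(a) $\|u\|_{H^1}+\|p\|_{L^2}\le C(\|f\|_{V^*}+\|g\|_{L^2})$.

(b) *If $f=\operatorname{div}\Xi$ in $G'$ and $r\in(0,s]$ is not an integer, then*
$$\|u\|_{C^{r+1}(G'')}+\|p\|_{C^r(G'')}\le C\big(\|\Xi\|_{C^r(G')}+\|g\|_{C^r(G')}+\|u\|_{H^1}+\|p\|_{L^2}\big).$$

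(c) *If $\mu$ is constant, $f\in L^2(G)^d$ and $g=0$, then $\|u\|_{H^2(G'')}\le C\|f\|_{L^2}$.*

**Proof.** Solvability and (a) follow from Korn's inequality and the inf-sup condition [6, Chapter II]. For constant $\mu$ and $t=1/\lambda$, the system implies
$$-(1+2\mu t)\Delta p=\operatorname{div}f+2\mu\Delta g,\qquad -\mu\Delta u=f+(1+\mu t)\nabla p+\mu\nabla g.$$
Interior estimates for these Poisson equations are uniform for $0\le t\le1/\underline\mu$. This proves (c), and also (b) for constant $\mu$. The general case of (b) follows by the usual freezing of coefficients, as for the Stokes system in [12]. That argument involves $t$ only through the constant coefficient estimates. □

### 5.2. Nondegenerate strains

Let $X$ be the space of $m$-tuples $E=(E_\nu)$ of continuous symmetric matrix fields on $\overline D$, with the supremum norm. Let $B=L^4(D)$, and let $Z$ be the appropriate finite power of $W^{-2,4}(D)$. Define
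$$T(E)h=\big(\operatorname{curl}\operatorname{div}(2hE_\nu)\big)_{\nu\le m},\qquad F=(-\operatorname{curl}f_\nu)_{\nu\le m}.$$
Taking the curl of the equilibrium equation gives $T(\epsilon(u))\mu=F$.

**Definition 5.2.** A tuple $E\in X$ is *nondegenerate* if

**(N1)** at no point of $\overline D$ do $E_1,\dots,E_m$ have a common eigenvector, and

**(N2)** $T(E)$ is injective on $L^4(D)$.

An experiment is *admissible* if its strains are nondegenerate for all $\mu\in K$ and $\lambda\in[\Lambda_0\underline\mu,\infty]$.

Condition (N1) is the ellipticity condition of [3]. Condition (N2) says that equilibrium in the window determines the modulus. In particular, some body force in $D$ must fail to be a gradient. The next proof uses the Nullstellensatz argument of Smith [21].

**Lemma 5.3.** *If $E$ is nondegenerate, then $T(E)$ has a bounded left inverse.*

**Proof.** Fix $x_0\in\overline D$. Up to a constant factor, the symbols of $T(E(x_0))$ are $\xi\wedge E_\nu(x_0)\xi$. A common zero $\xi\in\mathbb C^d\setminus\{0\}$ would be a common eigenvector. The eigenvalues are real, so its real or imaginary part would contradict (N1).

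By Hilbert's Nullstellensatz, for some $n\ge2$ there is a constant coefficient operator $\mathsf Q(\partial)$ of order $n-2$ with
$$\nabla^nh=\mathsf Q(\partial)\,T(E(x_0))h.$$
For each $j\ge0$, the adjoint of the Bogovskiĭ operator [11, Section III.3] provides a bounded map $W^{-j-1,4}(D)^d\to W^{-j,4}(D)$ that sends $\nabla h$ to $h$ minus a constant. Applying it $n$ times, we obtain a bounded operator $S_0$ such that $S_0T(E(x_0))-I$ has finite rank.

Choose a ball $O$ about $x_0$ so small that the operator $N_0h=S_0T(E-E(x_0))(\mathbf 1_Oh)$ has norm at most $1/2$. For $\chi\in C_c^\infty(O)$, the commutator $\chi T(E)-T(E)\chi$ maps $L^4$ boundedly into $W^{-1,4}$, and hence compactly into $Z$. It follows that
$$(I+N_0)^{-1}S_0\,\chi\,T(E)=\chi+\text{a compact operator}.$$
Summing over a finite partition of unity on $\overline D$, we find a bounded $S$ such that $ST(E)-I$ is compact.

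Riesz–Schauder theory now gives a bounded $S_1$ and a finite rank projection $\Pi$ with $S_1T(E)=I-\Pi$. By (N2) and the Hahn–Banach theorem, there is a bounded $S_2$ with $S_2T(E)\Pi=\Pi$. Then $S_1+S_2(I-T(E)S_1)$ is a left inverse of $T(E)$. □

### 5.3. Four admissible loads

Set
$$\varrho=\frac{\sqrt{\overline\mu}+\sqrt{\underline\mu}}{\sqrt{\overline\mu}-\sqrt{\underline\mu}},\qquad \mathcal I=[1/\overline\mu,1/\underline\mu].$$
Let $\mathsf t_i$ be the Chebyshev polynomials of the first kind, transferred affinely to $\mathcal I$. Their generating function gives
$$\frac1\theta=\sum_{i\ge0}c_i\mathsf t_i(\theta),\qquad c_0=\sqrt{\underline\mu\,\overline\mu},\qquad c_i=2c_0(-\varrho)^{-i}\quad(i\ge1).\tag{5.3}$$
The series converges locally uniformly inside the Bernstein ellipse of $\mathcal I$ with parameter $\varrho$.

Let $(\mathbf k_1,\mathbf a_1)=(\mathbf e_1,\mathbf e_2)$. Let $(\mathbf k_2,\mathbf a_2)$ be $(\mathbf e_1+\mathbf e_2,\mathbf e_1-\mathbf e_2)$ if $d=2$, and $(\mathbf e_2,\mathbf e_3)$ if $d=3$. With $A_i=\mathbf a_i\otimes\mathbf k_i+\mathbf k_i\otimes\mathbf a_i$, let $E^0$ consist of the four fields
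$$A_i\cos(2\pi\mathbf k_i\cdot x),\qquad A_i\sin(2\pi\mathbf k_i\cdot x),\qquad i=1,2.$$
Since $\mathbf a_i\perp\mathbf k_i$, we have $E^0=\epsilon(v^0)$ for a tuple $v^0$ of periodic divergence-free shear waves. Fix $\chi\in C_c^\infty(G)$ equal to one near $\overline D$. For a positive integer $n$, define
$$f_\nu=-\operatorname{div}\big(2\chi(x)E^0_\nu(nx)\big),\qquad \nu=1,\dots,4.\tag{5.4}$$

**Theorem 5.4.** *Let $1/\varrho<q<1$. For every sufficiently large $n$, the experiment* (5.4) *is admissible. Moreover, the set of pairs $(\mu,\epsilon(u(\mu,\lambda)))$ with $\mu\in K$ and $\lambda\in[\underline\mu,\infty]$ has an expansion of ratio $q$.*

**Proof.** *Step 1: $E^0$ is nondegenerate.* The matrices $A_1,A_2$ have no common eigenvector, so (N1) holds. Suppose that $T(E^0)h=0$, and write $P_i(\xi)=\xi\wedge A_i\xi$. Then $P_i(\partial\pm2\pi\mathrm i\mathbf k_i)h=0$. Dropping the index, we have
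$$P(\xi+z\mathbf k)=P(\xi)+z\big(|\mathbf k|^2\xi+(\mathbf k\cdot\xi)\mathbf k\big)\wedge\mathbf a+z^2|\mathbf k|^2\,\mathbf k\wedge\mathbf a.$$
Subtracting the equations for the two signs shows that $|\mathbf k|^2\nabla h+(\mathbf k\cdot\nabla h)\mathbf k$ is parallel to $\mathbf a$. Its scalar product with $\mathbf k$ gives $\mathbf k\cdot\nabla h=0$. Thus $\nabla h$ is parallel to both $\mathbf a_1$ and $\mathbf a_2$, and $h$ is constant. The term in $z^2$ then forces $h=0$.

*Step 2: approximation of the strains.* Put $U(x)=\chi\mu^{-1}n^{-1}v^0(nx)$ and $r=\min\{s-1,1/2\}$. Both $2\mu\epsilon(U)-2\chi E^0(n\cdot)$ and $\operatorname{div}U$ are sums of components of $n^{-1}v^0(n\cdot)$ multiplied by functions bounded in $C^r$. They are therefore $O(n^{r-1})$ in $C^r$. Applying Lemma 5.1(a) and (b) to $(u-U,p)$, we find that $E=\epsilon(u)$ satisfies
$$\|E-\mu^{-1}E^0(n\cdot)\|_X\le Cn^{-1/2}.\tag{5.5}$$
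The tuples of matrices with a common eigenvector form a closed cone, which is disjoint from the compact set of values of $E^0$. Hence $E$ satisfies (N1) for large $n$.

*Step 3: a cellwise inverse.* Let $S^0$ be a left inverse of $T(E^0)$, given by Lemma 5.3. For a tuple $\Sigma$ of matrix fields in $L^4(D)$, put $\mathcal S_1\Sigma=S^0\operatorname{curl}\operatorname{div}(2\Sigma)$. Define $\mathcal S_n$ by applying a rescaled copy of $\mathcal S_1$ on each of the $n^d$ subcubes of side $1/n$. The $L^4$ operator norm of $\mathcal S_n$ does not depend on $n$. By periodicity, $\mathcal S_n(hE^0(n\cdot))=h$. Also, $\mathcal S_n\Sigma=0$ whenever $\operatorname{curl}\operatorname{div}\Sigma=0$ in $D$.

Define $\mathcal A(v)h=\mathcal S_n(hv)$, which is linear in $v\in X_{\mathbb C}$. The equilibrium equation gives $\operatorname{curl}\operatorname{div}(\mu E-E^0(n\cdot))=0$ in $D$. Together with (5.5), this shows that
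$$\mathcal A(E)\mu=1,\qquad \|\mathcal A(E+e)-\mu^{-1}\|_{L^4\to L^4}\le C\big(n^{-1/2}+\|e\|\big),\tag{5.6}$$
where $\mu^{-1}$ acts by multiplication. For large $n$, the operator $\mathcal A(E)$ is invertible. Since $T(E)h=0$ implies $\mathcal A(E)h=0$, condition (N2) follows.

*Step 4: the expansion.* Let $\mathcal E$ be the Bernstein ellipse of $\mathcal I$ with parameter $q\varrho\in(1,\varrho)$. On $\mathcal E$ we have $|\mathsf t_i|\le(q\varrho)^i$. The resolvent of multiplication by $\mu^{-1}$ at a point $z$ has norm at most $1/\operatorname{dist}(z,\mathcal I)$.

By (5.6), for large $n$, small $\delta$ and $\|e\|\le\delta$, the spectrum of $\mathcal A(E+e)$ lies inside $\mathcal E$, and its resolvent is uniformly bounded on $\mathcal E$. Set $\phi_i(v)=c_i\mathsf t_i(\mathcal A(v))1$. The holomorphic functional calculus and (5.3) give
$$\|\phi_i(E+e)\|\le Cq^i,\qquad \sum_i\phi_i(E)=\mathcal A(E)^{-1}1=\mu.$$
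This is the required expansion. □

### 5.4. Minimax rates

We can now state the main result. Recall that $r_*=N^{-1/2}+(\sigma^2/N)^\beta$, where $\beta=s/(2s+d+2)$, and that $\tau=\sigma^2\log N$.

**Theorem 5.5.** *In the model of Section 5.1, let the experiment be admissible. The following bounds hold uniformly in $N\ge3$, $0<\sigma\le1$ and $\Lambda\in[\Lambda_0,\infty]$.*

(i) *We always have $\mathcal R\ge c\,r_*$. If $\sigma\le(\log N)^{-3/(2\beta)}$, then $\mathcal R\asymp r_*$.*

(ii) *For every $\eta>0$ there is $c_\eta>0$ such that $\mathcal R\le C_\eta N^\eta r_*$ whenever $\tau\le c_\eta$.*

(iii) *For all $N$ and $\sigma$,*
$$c\,N^{-C/\log(3+\tau)}\le\mathcal R\le C\,N^{-c/\log(3+\tau)}.$$

*Furthermore, the best exponent over all experiments is determined as follows.*

(iv) *Let $\eta>0$. Every experiment, admissible or not, satisfies*
$$\mathcal R\ge N^{-(\log\varrho+\eta)/\log\tau}$$
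*for all sufficiently large $\tau$. The experiment* (5.4), *with a sufficiently large fixed $n$, satisfies*
$$\mathcal R\le N^{-(\log\varrho-\eta)/\log\tau}$$
*for all sufficiently large $\tau$.*

For fixed $\sigma$ we have $\log\tau\sim\log\log N$, so (iv) gives the constant stated in the abstract.

**Proof of the upper bounds.** Let $\mathcal M$ consist of the pairs $(\mu,\epsilon(u(\mu,\lambda)))$, restricted to the window, with $\mu\in K$ and $\lambda\in[\Lambda_0\underline\mu,\infty]$.

By Lemma 5.1(a), $u$ depends continuously in $H^1$ on $(\mu,1/\lambda)\in C(\overline G)\times\mathbb R$. By Lemma 5.1(b), it is uniformly bounded in $C^{s+1}$ on a neighborhood of $\overline D$. The dependence is therefore continuous in $C^1(\overline D)$, and $\mathcal M$ is compact. With Lemma 5.3, this proves (H1). Since $\mu\le\overline\mu$, (H2) holds with $|e|_0=\|e\|_{L^4(D)}$.

For (H3), choose $\varphi\in C_c^\infty(\mathbb R^d)$ supported in a small ball about the origin, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $\varphi_j=2^{jd}\varphi(2^j\cdot)$ and
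$$y_{ij}=\epsilon(\varphi_j*Y_i)|_{\overline D}.$$
The first bound in (2.2) follows from Taylor's formula.

The noise $\zeta_{ij}=\epsilon(\varphi_j*W_i)$ has the law of $2^{\alpha j}\zeta(2^j\cdot)$ for a fixed smooth stationary Gaussian field $\zeta$. This gives the third bound. By Fernique's theorem, the supremum of $|\zeta|$ over a unit cube has $L^r$ norm at most $C\sqrt r$. Cover $2^j\overline D$ by $2^{jd}$ unit cubes and use the exponent $j+r$. We obtain
$$\big(\mathbb E\|\zeta_{ij}\|_X^r\big)^{1/r}\le C2^{\alpha j}\,2^{jd/(j+r)}\sqrt{j+r},$$
which is the second bound.

Section 4 now applies with $H=L^2(D)$ and with $\Psi(\mu)=\mu$ or $\Psi(\mu)=\mu^2$. Call the resulting estimators $\widehat m_1$ and $\widehat m_2$, and truncate the values of $\widehat m_1$ to $[\underline\mu,\overline\mu]$. Then $\widehat v=\widehat m_2-\widehat m_1^2$ satisfies
$$\|\widehat v-\operatorname{Var}\mu\|_{L^2}\le\|\widehat m_2-\mathbb E\mu^2\|_{L^2}+2\overline\mu\,\|\widehat m_1-\mathbb E\mu\|_{L^2}.$$
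The upper bounds in (i), (ii) and (iii) follow from Theorem 4.1(b), Corollary 4.2(a) and Corollary 4.2(b), respectively.

For (iv), use Corollary 4.2(b) with the expansion of Theorem 5.4 and a ratio close to $1/\varrho$. Constant factors are absorbed in the exponent, because $\log N/\log\tau\ge\tau/\log\tau\to\infty$. The lower bounds are proved in Section 6. □

**Remark 5.6.** Suppose that, as in [13], there is one load and the pressure is also observed, here in white noise of level $\sigma$. Take $w=(\epsilon(u),p)$, $T(w)h=\operatorname{div}(2h\epsilon(u))\in W^{-1,4}(D)^d$ and $F(w)=-f-\nabla p$. The proof of Lemma 5.3 applies with (N1) replaced by $\det\epsilon(u)\ne0$ on $\overline D$. If this condition and injectivity hold throughout the class, the upper bounds in (i)–(iii) remain valid.

## 6. Lower bounds

In this section the experiment is arbitrary. We use three standard facts from [23, Chapter 2].

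- If two laws of the data have Kullback–Leibler divergence at most $C$, the minimax error is at least a constant times the distance between their targets (Le Cam).
- Suppose that $M\ge4$ laws have pairwise separated targets, and that each has divergence at most $\frac14\log M$ from a common reference law. Then the minimax error is at least a constant times the separation (Fano).
- For $n\ge8$, the cube $\{\pm1\}^n$ contains $2^{n/8}$ points with mutual Hamming distances at least $n/8$ (Varshamov–Gilbert).

Let $\mu_0=(\underline\mu+\overline\mu)/2$ and $\psi=\partial_1\psi_0$, where $0\ne\psi_0\in C_c^\infty(D)$. For an integer $1/h$, let $x_\nu+hD$ be the subcubes of $D$ of side $h$. For signs $\omega=(\omega_\nu)$, put
$$\mu_\omega=\mu_0+\kappa h^s\sum_\nu\omega_\nu\,\psi\Big(\frac{x-x_\nu}{h}\Big).$$
We fix $\kappa>0$ so small that $\mu_\omega\in K$ and $\mu_\omega-\underline\mu\ge c$ for all $h$ and $\omega$. Fix $\lambda=\Lambda\overline\mu$, and let $u_\omega$ and $u_0$ be the displacements corresponding to $\mu_\omega$ and $\mu_0$.

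**Lemma 6.1.** *We have $\|u_\omega-u_0\|_{L^2(G)}\le Ch^{s+1}$.*

**Proof.** Consider one load. Let $z$ be the displacement for the modulus $\mu_0$ and the body force $u_\omega-u_0$. The symmetry of (5.1) gives
$$\|u_\omega-u_0\|_{L^2(G)}^2=-\int_D2(\mu_\omega-\mu_0)\,\epsilon(u_\omega):\epsilon(z).$$
The function $\mu_\omega-\mu_0$ is the $x_1$-derivative of an element of $C_c^\infty(D)$ bounded by $Ch^{s+1}$. Integrate by parts. The claim follows because $\|u_\omega\|_{C^2(\overline D)}\le C$ and $\|z\|_{H^2(D)}\le C\|u_\omega-u_0\|_{L^2(G)}$, by Lemma 5.1. □

**Proposition 6.2.** *We have $\mathcal R\ge c\,r_*$.*

**Proof.** Consider the two laws on the constants $\{\underline\mu,\overline\mu\}$ that give $\overline\mu$ the probabilities $1/4$ and $1/4+1/(8\sqrt N)$. Their means differ by at least $cN^{-1/2}$, and so do their variances. The divergence of the $N$-samples is bounded even if the moduli are observed directly. Hence $\mathcal R\ge cN^{-1/2}$.

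Next consider the laws $\frac12\delta_{\mu_\omega}+\frac12\delta_{\underline\mu}$. They have means $(\mu_\omega+\underline\mu)/2$ and variances $(\mu_\omega-\underline\mu)^2/4$. By the Varshamov–Gilbert bound, there are $2^{h^{-d}/8}$ choices of $\omega$ for which both targets are separated by $ch^s$ in $L^2(D)$.

Take as reference the law with $\mu_0$ in place of $\mu_\omega$. By convexity of the divergence and Lemma 6.1, the data have divergence at most $CNh^{2s+2}/\sigma^2$ from the reference. Choose
$$1/h=\big\lceil C_1(N/\sigma^2)^{1/(2s+d+2)}\big\rceil$$
with $C_1$ large. Fano's inequality gives $\mathcal R\ge ch^s\ge c(\sigma^2/N)^\beta$. □

For the mean, the second argument also works with the deterministic laws $\delta_{\mu_\omega}$. The next bound uses only homogeneous specimens and follows the moment matching method of [7, 16, 26].

**Proposition 6.3.** *For every $\eta>0$, we have $\mathcal R\ge N^{-(\log\varrho+\eta)/\log\tau}$ when $\tau$ is sufficiently large.*

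**Proof.** For $\theta\in\mathcal I$, take $(\mu,\lambda)=(1/\theta,\Lambda/\theta)$. Scaling in (5.1) gives $u=\theta u_*$, where $u_*$ is independent of $\theta$ and $\|u_*\|_{L^2}\le C$. Each observation thus reduces to the sufficient statistic $\theta\|u_*\|_{L^2}/\sigma+\mathcal N(0,1)$.

Let $\pi$ be the arcsine law on $\mathcal I$. For $k\ge1$, define the probability measures $d\pi_\pm=(1\pm\mathsf t_{k+1})\,d\pi$. By orthogonality, their moments agree through order $k$. By (5.3), the difference $\Delta$ between their means of $\mu=1/\theta$ equals $c_{k+1}$. In particular, $|\Delta|\asymp\varrho^{-k}$.

Mix each of $\pi_\pm$, with weight one half, with the same atom at $\mu=\mu_*\in\{\underline\mu,\overline\mu\}$. The moments of $\theta$ still agree, and the means of $\mu$ now differ by $\Delta/2$. The difference of the variances of $\mu$ is an affine function of $\mu_*$ with slope $-\Delta/2$. For one of the two choices of $\mu_*$, its absolute value is therefore at least $(\overline\mu-\underline\mu)|\Delta|/4$. Both targets then differ by at least $c\varrho^{-k}$.

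Center the signal $\theta\|u_*\|_{L^2}/\sigma$ at its common mean and call the result $\xi$. Then $\xi^2\le b:=C/\sigma^2$. Relative to the standard normal density, the two densities of the centered observation are
$$\mathbb E_\pm\,\mathrm e^{\xi x-\xi^2/2}=\sum_{j\ge0}\frac{\mathbb E_\pm\xi^j}{j!}\,\mathrm{He}_j(x),$$
where $\mathrm{He}_j$ are the Hermite polynomials. By Jensen's inequality, both are at least $\mathrm e^{-b/2}$. For $k\ge b$, orthogonality bounds their $\chi^2$-divergence, and hence their Kullback–Leibler divergence, by
$$4\mathrm e^{b/2}\sum_{j>k}\frac{b^j}{j!}\le4\Big(\frac{\mathrm e^2b}{k}\Big)^k.$$

Choose $k=\lceil(1+\eta')\log N/\log\tau\rceil$, where $0<\eta'\log\varrho<\eta$. Then $k/b\ge\tau/(C\log\tau)$, so $k/(\mathrm e^2b)\ge\tau^{1/(1+\eta')}$ for large $\tau$. The divergence of one observation is then at most $4/N$. Le Cam's bound gives $\mathcal R\ge c\varrho^{-k}$, which proves the claim for large $\tau$. □

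These two propositions give the lower bounds in Theorem 5.5(i) and (iv). The lower bound in (iii) follows from Proposition 6.3 for large $\tau$, and from $\mathcal R\ge cN^{-1/2}$ for bounded $\tau$. This completes the proof of Theorem 5.5.

Our last result applies, in particular, to pathwise minimizers over a bounded feasible set, as in [13, Section 5], with any choice of regularization parameter.

**Proposition 6.4.** *Let $\widehat\mu$ be a measurable reconstruction from one observation, with $\|\widehat\mu\|_{L^2(D)}\le C_0$. It may depend on $N$ and $\sigma$. Then*
$$\sup_{\text{laws}}\mathbb E\Big\|\frac1N\sum_{i=1}^N\widehat\mu(Y_i)-\mathbb E\mu\Big\|_{L^2(D)}\ge c\,\sigma^{2s/(d+2)},$$
*where $c>0$ depends on $\widehat\mu$ only through $C_0$.*

**Proof.** Use the deterministic laws $\delta_{\mu_\omega}$. By Jensen's inequality, the supremum is at least
$$b_*=\max_\omega\|\mathbb E[\widehat\mu(Y)\mid\omega]-\mu_\omega\|_{L^2}.$$
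Now let $\omega$ be uniformly distributed, and put $d_\omega=\mu_\omega-\mu_0$. Its $L^2$ norm is $\kappa_1h^s$, where $\kappa_1=\kappa\|\psi\|_{L^2}$. We have
$$\kappa_1^2h^{2s}-\kappa_1h^sb_*\le\mathbb E\big(\widehat\mu(Y)-\mu_0,d_\omega\big)_{L^2}\le C\big(\mathbb E\|\mathbb E[d_\omega\mid Y]\|_{L^2}^2\big)^{1/2}.\tag{6.1}$$

Let $\mathsf I$ denote mutual information. Pinsker's inequality, the independence of the signs and Lemma 6.1 give
$$\sum_\nu\mathbb E\big(\mathbb E[\omega_\nu\mid Y]\big)^2\le2\sum_\nu\mathsf I(\omega_\nu;Y)\le2\,\mathsf I(\omega;Y)\le\frac{Ch^{2s+2}}{\sigma^2}.$$
The summands of $d_\omega$ have disjoint supports and squared norm $\kappa_1^2h^{2s+d}$. The right-hand side of (6.1) is therefore at most $Ch^{2s+\alpha}/\sigma$. Choose $1/h=\lceil C_1\sigma^{-1/\alpha}\rceil$ with $C_1$ large. Then $b_*\ge ch^s\ge c\sigma^{s/\alpha}$, as claimed. □

## 7. Concluding remarks

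For admissible experiments, the mean and variance of a random shear modulus can be recovered without estimating its law, and without the noise in the individual images tending to zero. A polylogarithmic decrease of the noise already gives the optimal rate $r_*$. At fixed noise, with well chosen loads, homogeneous specimens are the hardest case to leading order in the exponent.

Several questions remain open. Between the regimes of Theorem 5.5(i) and (ii), our bounds differ by a factor $N^\eta$. The estimator uses the noise level and the smoothness class, and for a general admissible experiment its construction relies on a compactness argument. We have not treated discontinuous moduli, unknown random body forces, or a single load without pressure data. In the last case (N1) necessarily fails. We have also not tested the estimator numerically.
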